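# Size Limits for Entity Resolution from Labeled Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Entity resolution systems are validated on labeled pairs of records, although an entity may have many records. We ask how large a dataset can be resolved with a guarantee based on such pairs alone. Suppose a matching pair consists of $d$ independent attributes with a common law, and nothing is known about three or more records of an entity. We prove that as the number $k$ of records per entity grows, the limit is $e^{d(I+W)/2}$ entities, to first order in the exponent. Here $I$ is the mutual information of a matching pair of attributes and $W$ is the symmetric form of Wyner's common information. Below this limit, greedily removing cliques from the match graph gives pairwise precision and recall $1-O(1/k)$. Above it, no algorithm can guarantee a nonvanishing $F_1$. In contrast, every order-independent match-and-merge system fails beyond $e^{dI}$ entities. For Gaussian pairs we find the exact limit for each $k$.

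## 1 Introduction

Entity resolution (ER) groups the records of a dataset by the entity they describe. It becomes harder as the dataset grows, because each record meets more lookalikes. Barnes, Miller and Dubrawski [1] bound the performance of an ER system on a large dataset using a validation set of labeled pairs. Among match-and-merge systems, their bounds are optimized by taking the connected components of the match graph. Nothing more ambitious receives credit, since the validation set contains no groups of three or more records.

This raises a question. Does the restriction come from the labeled pairs, or from merging two records at a time? More precisely, *what is the largest dataset on which labeled pairs can guarantee a good resolution, by any algorithm?*

Pairs do leave much undetermined. Consider an attribute with $q$ equally likely values. In one population, each record independently copies its entity's value with probability $p$ and is otherwise uniform noise. In another, all the records of an entity copy the value with probability $p^2$, and otherwise all are noise. Labeled pairs have the same law in both. Yet for large $q$ the attribute carries about $p\log q$ nats about the entity in the first population, and only $p^2\log q$ in the second.

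We answer the question when the attributes of a matching pair are independent and identically distributed. The joint law of an entity's $k$ records is otherwise arbitrary. It may be asymmetric, dependent across attributes, and different for every entity. We measure a dataset of $n$ entities with $d$ attributes by its *rate* $\lambda=(\log n)/d$. Our contributions are:

1. **The limit for labeled pairs.** Let $J=(I+W)/2$. At every rate below $J$, an algorithm that sees only the match graph has precision and recall $1-O(1/k)$ (Theorem 1). Above $J$, nothing can be guaranteed (Theorem 2). The order $1/k$ cannot be improved in general (Theorem 3).
2. **The limit for pairwise merging.** Connected components succeed below rate $I$. Above $I$, every system in the class studied in [1] has $F_1\to0$, however it matches composite records (Theorem 4).
3. **Entities of fixed size.** For Gaussian pairs we find the exact limit $C_k$ for each $k$ (Theorem 5). For finite alphabets, three records per entity already beat $I$, except in a degenerate case that we characterize (Theorem 6).

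Table 1 shows the size of the gap. With correlation $0.5$ and ten records per entity, attributes that let pairwise merging handle $n$ entities are guaranteed to suffice for about $n^{1.75}$.

**Table 1: Limiting rates for Gaussian pairs, in nats per attribute**

| Correlation | Pairwise merging, $I$ | $C_3$ | $C_{10}$ | $J$ |
|---|---|---|---|---|
| 0.2 | 0.020 | 0.027 | 0.054 | 0.112 |
| 0.5 | 0.144 | 0.173 | 0.252 | 0.347 |
| 0.8 | 0.511 | 0.566 | 0.688 | 0.805 |

Section 2 reviews earlier work. Section 3 proves the performance guarantee and Section 4 proves the upper limits. Section 5 treats entities of fixed size.

## 2 Related Work

A *pairwise system* starts from single records and merges two clusters whenever their composite records match, until no two do. Benjelloun et al. [2] introduced four conditions on the match relation $\approx$ and the merge $\langle\cdot,\cdot\rangle$, known as ICAR:

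1. *Idempotence:* a record matches itself, and merging it with itself changes nothing.
2. *Commutativity:* matching and merging are symmetric.
3. *Associativity:* the two bracketings of a triple merge agree when both exist.
4. *Representativity:* $\langle r_1,r_2\rangle$ matches everything that $r_1$ matches.

They proved that under ICAR the final set of composites does not depend on the order of the merges. The same then holds for the final partition, because by conditions 1, 2 and 4 any two composites built from a common record match. This *order independence* is the only consequence of ICAR that we use.

Size limits have been studied for record linkage [3, 4] and, more sharply, for database alignment. For two databases, the threshold is the mutual information [5, 6]. The closest result to ours is that of Wang and Hu [7]. They show that almost exact matching of several views with a given joint law is governed by their shared information, and that joint matching can succeed where every pair of views fails. The benefit of looking at several records together is therefore known. So is the quantity in our Lemma 3, which is the shared information of an exchangeable law. We claim no novelty for that threshold, and prove the version we need for completeness. Unknown laws have been treated when the coordinates of the whole tuple are independent [8, 9], or when the tuple is jointly Gaussian [10].

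Our guarantees hold simultaneously for all joint laws with the given pair marginals, and they use one bit per pair of records. To our knowledge, the resulting limit, its connection to Wyner's common information [11], and the limit for all ICAR systems are new.

The algorithm itself is an existing heuristic, the maximum clique clustering of Draisbach, Christen and Naumann [12], with a cap on cluster size. Our proofs use the method of types [13] and an averaging inequality of Bennett and Jameson [14]. The use of an empirical distribution as a latent variable comes from finite de Finetti theorems [15].

## 3 Lower Bounds from Labeled Pairs

Attributes take values in a standard Borel space $\mathcal X$, and records lie in $\mathcal X^d$. Let $P$ be a law on $\mathcal X^2$ with marginal $\mu$, of the form

$$P=\mathbb E[\theta\otimes\theta]\tag{1}$$

for some random probability measure $\theta$. By de Finetti's theorem, these are the pair laws of infinite exchangeable sequences. The representation is usually not unique.

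A dataset has $n=\lceil e^{\lambda d}\rceil$ independent entities with $k\ge2$ records each, where $\lambda>0$. The $N=nk$ records are listed in uniformly random order, and are distinct items even if their values agree. A model is **consistent** if every two records of the same entity have joint law $P^{\otimes d}$. Independent labeled pairs reveal $P$, but cannot distinguish between consistent models.

All limits are taken as $d\to\infty$ with $P,\lambda,k$ fixed, and are uniform over consistent models. Logarithms are natural. We use the following notation.

- $S$, $R$: the sets of record pairs placed together by the truth and by the algorithm.
- $Prec=|R\cap S|/|R|$, $\;Recall=|R\cap S|/|S|$, $\;F_1=2|R\cap S|/(|R|+|S|)$.
- $I$: the mutual information $I(X;X')$ for $(X,X')\sim P$.
- $J$: the infimum of $I(\theta;X)=\mathbb E\,D(\theta\|\mu)$ over representations (1), where $X,X'$ are drawn independently from $\theta$.
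- $W$: the infimum of $I(\theta;X,X')$ over the same representations. This is Wyner's common information with the two channels required to be equal.
- $\hat I(x;B)$: for finite $\mathcal X$, the mutual information between a record $x$ and a tuple of records $B$ under their *joint type*, that is, their empirical law over the $d$ attributes.

The chain rule gives $I(\theta;X,X')+I(X;X')=2I(\theta;X)$, so

$$J=\tfrac12(I+W).$$

Our algorithm uses only the match graph and the number $k$.

**Greedy cliques.** While records remain, remove a largest clique of size at most $k$ from the match graph and output it as a cluster.

This takes polynomial time for fixed $k$. Since no cluster exceeds $k$ records, $|R|\le|S|$. Any lower bound on recall therefore also holds for precision and $F_1$.

For the next two lemmas let $\mathcal X$ be finite. Two records **$\delta$-match** if their joint type is within $\delta$ of $P$ in $\ell_1$. By the law of large numbers, each entity is a clique with probability $1-o(1)$. For a fixed $s$-tuple $B$ and $X\sim\mu^{\otimes d}$, the method of types [13] gives

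$$\Pr[\hat I(X;B)\ge a]\le(d+1)^{|\mathcal X|^{s+1}}e^{-da}.\tag{2}$$

**Lemma 1.** *For every $a<J$ there are an integer $s$ and $\delta>0$ with the following property. If $X_1,\dots,X_{2s}$ are random elements of $\mathcal X$ whose pair laws are all within $\delta$ of $P$, then*

$$I(X_i;X_1,\dots,X_s)\ge a\quad\text{for some } i>s.$$

Each pair shares only about $I$ nats. The lemma says that many pair constraints together force a group to share nearly $J$ nats with some further member.

*Proof.* Otherwise there is a counterexample for every $s$, with $\delta=1/s$. Put $Z=(X_1,\dots,X_s)$. Let $\theta$ and $\theta'$ be the empirical distributions of the first and last $s$ variables. As $s\to\infty$, each of $\mathbb E[\theta\otimes\theta]$, $\mathbb E[\theta\otimes\theta']$ and $\mathbb E[\theta'\otimes\theta']$ tends to $P$. Taking traces gives $\mathbb E\|\theta-\theta'\|_2^2\to0$.

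Let $\pi=\mathbb E[\theta'\mid Z]$. Since $\theta$ is a function of $Z$, Jensen's inequality gives $\mathbb E\|\theta-\pi\|_2^2\to0$. Along a subsequence, $\pi$ therefore converges in law to some $\theta^*$ satisfying (1).

Let $Y$ be one of $X_{s+1},\dots,X_{2s}$, chosen uniformly and independently. Its conditional law given $Z$ is $\pi$. Mutual information is convex in the channel, so

$$H(\mathbb E\pi)-\mathbb EH(\pi)=I(Y;Z)\le\frac1s\sum_{i>s}I(X_i;Z)<a.$$

The left side tends to $H(\mu)-\mathbb EH(\theta^*)=\mathbb ED(\theta^*\|\mu)\ge J$, a contradiction. ∎

**Lemma 2.** *Let $\lambda<J$. There are $\delta>0$ and $b$, independent of $k$, such that the following holds in the $\delta$-match graph with probability $1-o(1)$. After deleting $o(n)$ entities, every remaining entity is a clique, and every remaining clique has all but at most $b$ of its records in one entity.*

*Proof.* Fix $a\in(\lambda,J)$ and take $s,\delta$ from Lemma 1. Say that a record $x$ *follows* an $s$-tuple $B$ if $\hat I(x;B)\ge a$. Applying Lemma 1 to joint types gives:

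$$\text{if $B$ consists of $s$ members of a clique, at most $s-1$ other members fail to follow $B$.}\tag{3}$$

Call two entities *linked* if a record of one follows an $s$-tuple from the other. By (2) and the independence of entities, the expected number of linked pairs is at most $n^2e^{-da+o(d)}=o(n)$. Delete all linked entities and all entities that are not cliques. By Markov's inequality, $o(n)$ entities are deleted with probability $1-o(1)$. By (3), no remaining clique contains $s$ records from each of two entities.

Next choose $L$ with $(L-2s)(a-\lambda)>s\lambda$. If a clique meets $L$ entities, then by (3) there are an $s$-tuple $B$ and $L-2s$ records following it, all from different entities. Given $B$, those records are independent with law $\mu^{\otimes d}$. The expected number of such configurations is at most

$$N^s\left(Ne^{-da+o(d)}\right)^{L-2s}\to0.$$

So each remaining clique meets fewer than $L$ entities, and at most one of them contributes $s$ or more records. Take $b=Ls$. ∎

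**Theorem 1.** *Let $P$ be any law of the form (1), and let $\lambda<J$. There are a match function and a constant $A$, depending only on $P$ and $\lambda$, such that for every $k$ and every consistent model, greedy cliques achieves*

$$Prec\ \ge\ Recall\ \ge\ 1-\frac Ak-o(1)$$

*with probability $1-o(1)$.*

*Proof.* First let $\mathcal X$ be finite. Use the match function of Lemma 2 and put $A=6b$. We may assume $k>6b$. Work on the event of Lemma 2, and call the deleted entities *bad* and the others *good*. The algorithm, of course, runs on all the records.

Call an output cluster *large* if it has more than $k/2+b$ records. Cluster sizes never increase during the algorithm, so the large clusters are removed first. A large cluster that meets no bad entity has an *owner*, the entity containing all but at most $b$ of its records. It uses more than half of its owner's records, so each entity owns at most one cluster.

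Let $u(E)$ be the number of records of entity $E$ that lie in large clusters not owned by $E$. The clusters meeting bad entities cover $o(n)$ records, so

$$\sum_Eu(E)\le bn+o(n).$$

Consider a good entity $E$.

- Suppose $E$ owns a cluster $C$. When $C$ was removed, at least $k-u(E)$ records of $E$ remained, and they formed a clique. Hence $|C|\ge k-u(E)$ and $|C\cap E|\ge k-u(E)-b$. At most $(u(E)+b)(k-1)$ pairs of $E$ are missing from $R$.
- Suppose $E$ owns no cluster. After the large clusters are removed, a clique of $k-u(E)$ records of $E$ remains. It is not large, so $u(E)\ge k/2-b\ge k/4$. At most $\binom k2\le2u(E)(k-1)$ pairs of $E$ are missing.

Summing over entities gives $|S\setminus R|\le3bn(k-1)+o(n)$. Dividing by $|S|=nk(k-1)/2$ proves the claim.

For general $\mathcal X$, it suffices to find a finite quantization of the attributes whose value of $J$ exceeds $\lambda$. Identify $\mathcal X$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Let $J_j$ be the value obtained by keeping the first $j$ bits. By compactness it is attained by some $\theta_j$, which we extend to $\{0,1\}^{\mathbb N}$ by padding with zeros. A subsequence converges in law to a random measure $\theta$. This limit satisfies (1) on cylinder sets, and hence everywhere.

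Write a superscript $(i)$ for the marginal on the first $i$ bits. Continuity of entropy on a finite alphabet and data processing give, along the subsequence,

$$\mathbb ED(\theta^{(i)}\|\mu^{(i)})=\lim_j\mathbb ED(\theta_j^{(i)}\|\mu^{(i)})\le\sup_jJ_j .$$

As $i\to\infty$, the left side increases to $\mathbb ED(\theta\|\mu)\ge J$. So $J_j>\lambda$ for some $j$. ∎

## 4 Optimal Rates

### 4.1 Arbitrary Algorithms

Let $Q$ be an exchangeable law on $\mathcal X^k$ with pair marginal $P$. Its *product model* gives every entity the law $Q^{\otimes d}$. Let $Q_j$ be the marginal on $j$ coordinates, and put $t_j=D(Q_j\|\mu^{\otimes j})$. Then $t_1=0$, $t_2=I$, and

$$t_{j+1}=t_j+I(X_{j+1};X_1,\dots,X_j).\tag{4}$$

**Lemma 3.** *If $\lambda>t_k/(k-1)$, then every algorithm has $\mathbb E[F_1]\to0$ in the product model, even if it knows $Q$.*

*Proof.* We show that a good output would give too short a description of $S$. By conditioning on its randomness, we may take the algorithm to be deterministic.

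Put $g(j)=(j-1)\lambda-t_j$. By exchangeability the increments in (4) are nondecreasing, so $g$ is concave. Since $g(1)=0<g(k)$, we have $\gamma:=\min_{2\le j\le k}g(j)>0$.

The true partition is uniform over $N!/(n!\,k!^n)$ possibilities. Given $S$, the data have divergence $ndt_k$ from $\mu^{\otimes dN}$, so $I(S;\text{data})\le ndt_k$. Therefore

$$H(S\mid\text{data})\ge nd\,g(k)-O(n).\tag{5}$$

Fix $\varepsilon>0$. Let $\ell_j$ be the log density of $Q_j^{\otimes d}$ with respect to $\mu^{\otimes jd}$. Call a set of $k$ records *typical* if, for every $j$, each of its $j$-subsets satisfies $|\ell_j-dt_j|\le\varepsilon d$.

Consider a fixed $k$-set that meets $m$ entities in $j_1,\dots,j_m$ records. Its density is $\exp(\sum_i\ell_{j_i})$. Comparing this with $\exp(\ell_k)$, which integrates to one, shows that the set is typical with probability at most

$$\exp\Big(d\Big[\sum_it_{j_i}-t_k+(k+1)\varepsilon\Big]\Big).$$

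There are $O(n^{m-1})$ such sets meeting a given entity $E$, and

$$(m-1)\lambda+\sum_it_{j_i}-t_k=g(k)-\sum_ig(j_i).$$

Put $\varepsilon'=(k+2)\varepsilon$. By the law of large numbers and Markov's inequality, with probability $1-o(1)$ the entity $E$ is *regular*, meaning that:

- $E$ is typical;
- at most $e^{d(g(k)+\varepsilon')}$ typical sets meet $E$;
- at most $e^{d(g(k)-\gamma+\varepsilon')}$ typical sets meet $E$ in two or more records.

Fix $M$. Let $R'=R$ if $|R|\le Mn$, and $R'=\emptyset$ otherwise. Let $h$ be the number of regular entities that contain a pair of $R'$. Given the data, describe $S$ in three steps.

1. List the irregular entities. The expected cost is $o(nd)$ nats.
2. Mark one pair of $R'$ in each of the $h$ entities, and one record in every other regular entity. This specifies a subset of $R'$ and a subset of the records, at cost $O(n)$.
3. For each mark, give the index of its entity among the typical sets containing the mark.

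The expected length is at most $nd(g(k)+\varepsilon')-\gamma d\,\mathbb Eh+o(nd)$. By (5), $\mathbb Eh\le(\varepsilon'/\gamma+o(1))n$. Since $\varepsilon$ is arbitrary, $\mathbb E|R'\cap S|=o(n)$. Finally, $F_1\le2|R'\cap S|/|S|+k^2/M$, and $M$ is arbitrary. ∎

**Theorem 2.** *If $\lambda>J$, then for every $k$ there is a consistent model in which every algorithm has $\mathbb E[F_1]\to0$.*

Thus the rate in Theorem 1 cannot be improved, even by an algorithm that sees the records themselves and is told the model.

*Proof.* Choose a representation (1) with $I(\theta;X)<\lambda$, and let $Q=\mathbb E[\theta^{\otimes k}]$. By data processing, each increment in (4) is at most $I(\theta;X)$. So $t_k/(k-1)<\lambda$, and Lemma 3 applies. ∎

**Theorem 3.** *There are a law $P$ on an eight-letter alphabet, a rate $\lambda<J$ and a constant $c>0$ with the following property. For every $k$, some consistent model forces $\mathbb E[F_1]\le1-c/k+o(1)$ for every algorithm.*

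The loss in Theorem 1 is therefore of the right order. Pairs cannot rule out that every entity has one unusually uninformative record.

*Proof.* Let $\mathcal X=\{0,1,2,3\}\times\{\pm1\}$. For $v\in[-1,1]^3$, put $v_0=(v_1+v_2+v_3)/3$ and $\theta_v(i,x)=(1+xv_i)/8$. Let $P=\mathbb E[\theta_\sigma\otimes\theta_\sigma]$, with $\sigma$ uniform on $\{\pm1\}^3$.

We first compute $J$. Any $\theta$ satisfying (1) lies almost surely in the column space of the matrix $P$, so $\theta=\theta_v$ for a random $v\in[-1,1]^3$. Equation (1) forces $\mathbb E[vv^{\mathsf T}]$ to be the identity. Hence $v\in\{\pm1\}^3$, and $\mathbb Ev_0^2=1/3$ determines the law of $|v_0|\in\{1/3,1\}$. For such $v$, the entropy of $\theta_v$ depends only on $|v_0|$. So $J=\mathbb ED(\theta_\sigma\|\mu)$.

Define $\theta'_\sigma$ like $\theta_\sigma$, but with $\sigma_0$ replaced by $\sigma_0-\tau\sigma_1\sigma_2\sigma_3$ for a small $\tau>0$. The product $\sigma_1\sigma_2\sigma_3$ is orthogonal to all affine functions of $\sigma$, so $\mathbb E[\theta'_\sigma\otimes\theta_\sigma]=P$. The change moves $|\sigma_0|$ from $1$ to $1-\tau$, and from $1/3$ to $1/3+\tau$. Binary entropy has infinite slope at its endpoints, so for small $\tau$,

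$$J':=\mathbb ED(\theta'_\sigma\|\mu)<J.$$

Take $\lambda\in(J',J)$. For each entity and attribute, draw an independent $\sigma$. Draw the entity's first record from $\theta'_\sigma$ and its other records from $\theta_\sigma$, independently. This model is consistent.

Tell the algorithm which records are first records, and how all the others are grouped. What remains is a uniform bijection from first records to groups, about which the data carry at most $ndJ'$ nats. Assign each first record to a group containing the largest number of its partners in $R$, and let $w$ be the number of wrong assignments. Fano's inequality gives

$$\log n!-ndJ'\le n\log2+\mathbb E[w]\log n,$$

so $\mathbb Ew\ge(1-J'/\lambda-o(1))n$.

A wrongly assigned record with $j$ partners in its true group has at least $j$ partners in a false group. It thus accounts for at least $(k-1-j)+j=k-1$ pairs of $R\triangle S$. These pairs are distinct for different first records. Hence

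$$1-F_1=\frac{|R\triangle S|}{2|R\cap S|+|R\triangle S|}\ge\frac{w}{n(k+1)},$$

and we may take $c=(1-J'/\lambda)/2$. ∎

### 4.2 Pairwise Systems

**Theorem 4.** *Fix $k$ and any consistent model.*

1. *If $\lambda<I$, connected components achieve $\mathbb E[F_1]\to1$, with a match function depending only on $P$ and $\lambda$.*
2. *If $\lambda>I$, every order-independent pairwise system has $\mathbb E[F_1]\to0$. This includes every ICAR system, even one designed for the true model.*

In [1], connected components optimize an estimated lower bound among ICAR systems. Theorem 4 shows that they also attain the best true rate in that class. Validating the match function on composite records would not raise it.

*Proof.* *Part 1.* Mutual information is the supremum over finite quantizations, so we may take $\mathcal X$ finite. Fix $a\in(\lambda,I)$, and choose $\delta$ so that $\delta$-matching records have $\hat I\ge a$. By (2), any fixed record matches an independent record with probability at most $\beta=e^{-da+o(d)}$.

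Join two entities if some of their records match. Counting paths, the expected number of other entities connected to a given one is at most $\sum_{j\ge1}(nk^2\beta)^j=o(1)$. So $\mathbb E|R\setminus S|=o(n)$. Each true pair matches with probability $1-o(1)$, so also $\mathbb E|S\setminus R|=o(n)$.

*Part 2.* We show that a successful system would still have some success with only two records per entity. Suppose that, for infinitely many $d$, we have $F_1\ge c$ with probability at least $c>0$. On this event, $|R|\le nk^2/c$, and at least $cn/2$ entities contain a pair of $R$.

Put $M=\lceil8k^2/c^2\rceil$. At most $2|R|/M\le cn/4$ records lie in clusters larger than $M$. Hence at least $cn/(4M)$ clusters of size at most $M$ contain a true pair.

In each of these clusters, consider the first merge that brings two records of one entity together, and let $D$ be the set it creates. Each of the two merged parts has at most one record per entity. So $D$ has at most $M$ records, at most two from each entity, and it contains a true pair. It can also be built by valid merges using only its own records.

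Now keep two uniformly random records from each entity. Run the same system on this subsample, with output $R'$ and truth $S'$. By order independence, any set that can be built by valid merges lies within one output cluster, since its merges may be performed first. This has two consequences. Every cluster of $R'$ can be built in the full dataset, so $R'\subseteq R$. And every set $D$ that is kept entirely contributes a pair to $R'\cap S'$.

Each $D$ is kept with probability at least $k^{-2M}$. Therefore

$$\mathbb E[F_1(R',S')]\ \ge\ c\cdot\frac{2k^{-2M}\,c/(4M)}{k^2/c+1},$$

which is a positive constant. But whatever the original model, the subsample is the product model with $k=2$ and $Q=P$. Since $\lambda>I=t_2$, this contradicts Lemma 3. ∎

## 5 Entities of Fixed Size

Theorem 1 is informative when $k$ is large. We now give rates at which $F_1\to1$ for a fixed $k$.

**Lemma 4.** *Consider a match function that accepts a true pair with probability $1-o(1)$. Let $\varphi$ be nondecreasing and concave on $[1,k-1]$. Suppose that, uniformly over cliques of each size $s<k$, an independent record matches all members of the clique with probability at most $e^{-d\varphi(s)+o(d)}$. If*

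$$\lambda<\bar\varphi:=\frac1{k-1}\sum_{s=1}^{k-1}\varphi(s),$$

*then greedy cliques has $\mathbb E[F_1]\to1$ in every consistent model.*

The proof tests just one record of each new entity, so the unknown joint laws never enter.

*Proof.* Consider a $k$-set that meets $m\ge2$ entities, and reveal its parts in decreasing order of size. The first $l$ parts contain at least $lk/m$ records. If they form a clique, then a chosen record of the next part, being independent of them, matches them all with probability at most $e^{-d\varphi(lk/m)+o(d)}$. The set is therefore a clique with probability at most $e^{-d(m-1)a_m+o(d)}$, where

$$a_m=\frac1{m-1}\sum_{l=1}^{m-1}\varphi(lk/m).$$

These averages are nonincreasing in $m$ [14]. To see this, apply concavity to

$$\frac lm=\frac{m-l}m\cdot\frac l{m+1}+\frac lm\cdot\frac{l+1}{m+1}$$

and sum over $l$. Each value $\varphi(jk/(m+1))$, for $1\le j\le m$, receives weight $(m-1)/m$.

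Hence $a_m\ge a_k=\bar\varphi$. The expected number of $k$-cliques meeting two or more entities is at most

$$\sum_{m=2}^kn^me^{-d(m-1)\bar\varphi+o(d)}=o(n).$$

In expectation, all but $o(n)$ entities are thus cliques that meet no other $k$-clique. The algorithm outputs each such entity exactly. ∎

### 5.1 Gaussian Attributes

**Theorem 5.** *Let $P$ be the standard bivariate normal law with correlation $\rho\in(0,1)$, and put*

$$C_k=\frac12\log\frac1{1-\rho}-\frac{\log(1+(k-1)\rho)}{2(k-1)}.$$

*If $\lambda<C_k$, then greedy cliques, with a suitable match function, has $\mathbb E[F_1]\to1$ in every consistent model. If $\lambda>C_k$, then in the jointly Gaussian model every algorithm has $\mathbb E[F_1]\to0$.*

So the jointly Gaussian model is the hardest of all models with Gaussian pairs. It consists of Gaussian noise around a Gaussian entity vector, and resembles the synthetic data of [1].

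*Proof.* For the equicorrelated Gaussian law,

$$t_k=-\tfrac12\log\big[(1-\rho)^{k-1}(1+(k-1)\rho)\big]=(k-1)C_k.$$

Lemma 3 gives the second claim.

For the first, take $0<\delta<\rho$. Let $x\approx y$ when $\|x\|^2/d$ and $\|y\|^2/d$ are within $\delta$ of $1$, and $x\cdot y/d$ is within $\delta$ of $\rho$. Suppose a record $X$ matches all members of an $s$-clique whose sum is $z$. Then

$$\|z\|^2\le d\big(s+s(s-1)\rho+s^2\delta\big),\qquad \|X\|^2\le d(1+\delta),\qquad X\cdot z\ge ds(\rho-\delta).$$

The cosine of the angle between $X$ and $z$ is therefore at least a number $c_s\in(0,1)$, where $c_s^2\to s\rho^2/(1+(s-1)\rho)$ as $\delta\to0$.

An independent record has a uniformly random direction. The spherical cap of directions with cosine at least $c_s$ has measure at most $(1-c_s^2)^{(d-1)/2}$. So, for any $\eta>0$ and small enough $\delta$, the probability bound in Lemma 4 holds with exponent $\varphi-\eta$, where

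$$\varphi(s)=-\frac12\log\Big(1-\frac{s\rho^2}{1+(s-1)\rho}\Big)=\frac12\log\frac1{1-\rho}-\frac12\log\frac{1+s\rho}{1+(s-1)\rho}.$$

This function is increasing and concave, because $u\mapsto\log(1+1/u)$ is decreasing and convex. Its sum over $1\le s<k$ telescopes to $(k-1)C_k$. Taking $\eta<C_k-\lambda$ finishes the proof. ∎

Here $C_2=I=-\frac12\log(1-\rho^2)$. The representation $\theta=\mathcal N(\sqrt\rho\,Z,1-\rho)$, with $Z$ standard normal, gives $J\le-\frac12\log(1-\rho)$. Theorems 2 and 5 give $J\ge\sup_kC_k$, so equality holds. The ratio $J/I$ therefore grows like $1/\rho$ as $\rho\to0$.

### 5.2 Categorical Attributes

**Theorem 6.** *Let $\mathcal X$ be finite, let $\mu$ have full support, and let $K(x,y)=P(x,y)/\mu(x)$. If $K^2=K$, then $J=I$. Otherwise, for every $k\ge3$, there is a rate above $I$ at which greedy cliques has $\mathbb E[F_1]\to1$ in every consistent model.*

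The condition $K^2=K$ describes an attribute made of a key that is always copied exactly, together with noise that is independent given the key.

*Proof.* By the symmetry of $P$,

$$\sum_x\mu(x)K(x,y)K(x,z)=\mu(y)K^2(y,z).\tag{6}$$

If $K^2=K$, then $\theta=K(X,\cdot)$ with $X\sim\mu$ satisfies (1), and $\mathbb ED(\theta\|\mu)=I$. Data processing gives $J\ge I$, so $J=I$.

Otherwise, let $\iota$ be the minimum of $I(X_3;X_1,X_2)$ over triples whose three pair laws equal $P$. Then $\iota\ge I$. Equality would make $X_2$ and $X_3$ independent given $X_1$, which by (6) forces $K^2=K$. So $\iota>I$.

Fix $\eta>0$. By compactness and (2), for small $\delta$ the $\delta$-match function satisfies Lemma 4 with $\varphi(1)=I-\eta$ and $\varphi(s)=\iota-\eta$ for $s\ge2$, interpolated linearly. Letting $\eta\to0$ covers every rate below $(I+(k-2)\iota)/(k-1)$, which exceeds $I$. ∎

## 6 Conclusions

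Labeled pairs guarantee more than pairwise merging can deliver. Order-independent merging stops at the mutual information $I$. For large entities, the cliques of a match graph work up to $(I+W)/2$, and no algorithm can promise more from the same labels.

The results are asymptotic. They assume independent entities of one known size, and independent, identically distributed attributes within a matching pair. The running time of greedy cliques is polynomial with an exponent that grows with $k$. We have determined the exact limit at every fixed $k$ for Gaussian pairs, but for a general pair law we have only bounds at fixed $k$, and its exact value remains open.
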